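\documentclass{amsart}
\usepackage{amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem*{theoremA}{Theorem A}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title[Limit laws and the largest observations]{Which limit laws can the largest observations rule out almost surely?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Extreme value theory, empirical characterization, order statistics, partial attraction, absolute continuity, law of the iterated logarithm.}

\begin{abstract}
Let $X_1,X_2,\dots$ be drawn independently from an arbitrary distribution function $F$. For every $n$ we record the $k_n$ largest of $X_1,\dots,X_n$, where $k_n$ is nondecreasing and $k_n/n$ decreases to zero up to a bounded factor. We determine which subsequential limit laws of the normalized maxima can be ruled out by a procedure that reads this record and almost surely accepts every $F$ in the extremal domain of attraction. Put $c=\liminf k_n/\log\log n$. If $0<c<\infty$, the nondegenerate laws that cannot be ruled out are exactly the distortions of the extreme value laws for which an explicit entropy is at most $1/c$. One real statistic rules out all the others. If $c=0$, no law can be ruled out. If $c=\infty$ and $k_n$ is regularly varying with index below one, we solve the same problem at the second order, where the answer is a weighted Strassen ball at the scale $(2\log\log n/k_n)^{1/2}$. It follows that the record yields an almost sure characterizing family in the sense of Lo if and only if $c=\infty$, and that one statistic is then enough.
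\end{abstract}

\maketitle

\section{Introduction and statement of the main problem}

Let $X_1,X_2,\dots$ be independent observations from a distribution function ($df$) $F$ on which nothing is assumed, and let $X_{1,n}\le\dots\le X_{n,n}$ be the first $n$ of them in increasing order. We write $F\in D(G_\gamma)$ when $X_{n,n}$, suitably centered and scaled, converges in law to
\[
G_\gamma(x)=\exp\{-(1+\gamma x)^{-1/\gamma}\},\qquad 1+\gamma x>0 .
\]
The union of these classes over $\gamma\in\mathbb R$ is the extremal domain $\Gamma$. Put
\[
q(u)=F^{-1}(1-u),\qquad h_\gamma(s)=(s^{-\gamma}-1)/\gamma,\qquad h_0(s)=-\log s .
\]
By \cite[Theorem 1.1.6]{dHF}, $F\in D(G_\gamma)$ if and only if, for some positive function $a$,
\begin{equation}\label{doa}
\frac{q(us)-q(u)}{a(u)}\longrightarrow h_\gamma(s),\qquad s>0,\quad u\to0 .
\end{equation}
By monotonicity this convergence is locally uniform. We shall often use the identity
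\begin{equation}\label{hid}
h_\gamma(\lambda s)=\lambda^{-\gamma}h_\gamma(s)+h_\gamma(\lambda).
\end{equation}

Outside $\Gamma$, the maxima may have many limit laws along subsequences. We describe them through quantiles.

\begin{definition}
A nonincreasing function $H:(0,\infty)\to\mathbb R$ is a \emph{profile} of $F$ along a sequence $x_m\to0$ if there are $a_m>0$ and $b_m$ such that $(q(x_ms)-b_m)/a_m\to H(s)$ at every continuity point of $H$.
\end{definition}

The quantile of order $e^{-s}$ of $X_{n,n}$ is $q(1-e^{-s/n})$. Hence $H$ is a profile of $F$ exactly when the law of $H(E)$, with $E$ standard exponential, is a subsequential limit law of the normalized maxima. The nonconstant profiles of a $df$ in $D(G_\gamma)$ are the functions $ah_\gamma+b$ with $a>0$.

Suppose that a procedure reads only the largest observations and accepts every $F\in\Gamma$ with probability one. Which other profiles must it also accept? Section \ref{s2} makes the question precise and Section \ref{s3} answers it. The proofs are in Section \ref{s4} and some comments are in Section \ref{s5}. The technical lemmas are proved in Section \ref{s6}.

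\section{The problem and its motivation}\label{s2}

The model for empirical characterizations is the following theorem of Mason \cite{mason82} on Hill's statistic.

\begin{theoremA}
Let $F(1)=0$, $\gamma>0$ and $k=[n^\alpha]$ with $0<\alpha<1$. Then $F\in D(G_\gamma)$ if and only if
\[
k^{-1}\sum_{i=1}^k\log (X_{n-i+1,n}/X_{n-k,n})\to\gamma\quad a.s.
\]
\end{theoremA}

Lo \cite{lo} asked for such a result on the whole of $\Gamma$. He called a vector of statistics an Empirical Characterizing Statistics Family for the Extremes (ECSFEXT) if its convergence to a point of a prescribed set is equivalent to $F\in\Gamma$, and he distinguished this from mere estimation of $\gamma$. He gave a family of nine members, built on about $n^\alpha$ upper order statistics with $\alpha>1/2$, and asked for the least possible size.

Several other works are close to our subject. Ghosh and Resnick \cite{GR} proved converses of Mason's type for the mean excess plot, under additional assumptions. Tests of the hypothesis $F\in\Gamma$, calibrated under second order conditions, are given in \cite{DHH,DHL}. Kiefer \cite{kiefer} found that $\log\log n$ is the critical rank for strong laws of intermediate order statistics, and Deheuvels, Haeusler and Mason \cite{DHM} found the same threshold for the strong consistency of Hill's estimator. These results concern particular statistics. Lower bounds for all statistics are known for minimax estimation of the index and for testing the second order parameter; see \cite{drees,CK14,CK15}. In particular, Carpentier and Kim \cite{CK15} showed that adaptive estimation costs a power of $\log\log n$.

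The failure of one statistic does not show that the information is missing. Indeed, the successive maxima alone give a strongly consistent estimator of $\gamma$ on all of $\Gamma$ (Lemma \ref{Lindex}). We therefore allow every use of the recorded data. Let $1\le k_n\le n$ be integers such that, for some constant $C_0$,
\begin{equation}\tag{K}
k_n\text{ is nondecreasing},\qquad \frac{k_n}{n}\to0,\qquad \frac{k_m}m\le C_0\frac{k_n}n\quad(m\ge n).
\end{equation}
Bounded sequences are allowed. Put
\[
\mathcal F_n=\sigma(X_{m-i+1,m}:1\le i\le k_m,\ m\le n),\qquad
c=\liminf_{n\to\infty}\frac{k_n}{\log\log n},
\]
and let $\mathcal F_\infty$ be generated by all the $\mathcal F_n$. From now on a \emph{statistic} $S_n$ is $\mathcal F_n$-measurable, and $\PP_F$ is the law of the observations restricted to $\mathcal F_\infty$. We write $\|P-Q\|=\sup_B|P(B)-Q(B)|$.

\begin{definition}
A random $df$ $F$ is an \emph{imitation} of $F_0$ if the mixture $\EE\,\PP_F$ is absolutely continuous with respect to $\PP_{F_0}$. It is an \emph{$\varepsilon$-imitation} if moreover $\|\EE\,\PP_F-\PP_{F_0}\|\le\varepsilon$.
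\end{definition}

Any statement about the record that holds almost surely under $F_0$ then holds almost surely under almost every value of $F$. A feature shared by all the values of an imitation thus cannot be ruled out, whatever the number of statistics.

\section{A general solution}\label{s3}

Let $\ell(x)=x-1-\log x$, with $\ell(0)=\infty$. For a nondecreasing $\phi:(0,\infty)\to(0,\infty)$ with $\phi(0+)=0$, write $d\phi=\phi'(s)\,ds+d\phi^{\rm sing}$ for the Lebesgue decomposition, and set
\begin{equation}\label{I}
I(\phi)=\int_0^\infty\ell(\phi'(s))\,\frac{ds}s+\int_{(0,\infty)}\frac{d\phi^{\rm sing}(s)}s,
\qquad \mathcal B_c=\{\phi:I(\phi)\le1/c\}.
\end{equation}
The set $\mathcal B_\infty$ contains only the identity.

\begin{theorem}\label{T1}
Assume {\rm(K)}.
\begin{itemize}
\item[(i)] Let $0<c\le\infty$. There is a real statistic $S_n$ such that $S_n\to\gamma$ a.s. for all $\gamma\in\mathbb R$ and all $F\in D(G_\gamma)$. Conversely, let $F$ be any $df$ for which $S_n$ has a finite limit with positive probability. Then $S_n$ converges a.s. to a constant $\gamma$, and every sequence $x_m\to0$ has a subsequence along which $F$ has a profile $h_\gamma\circ\phi$ with $\phi\in\mathcal B_c$.
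\item[(ii)] Let $0<c<\infty$, $F_0\in D(G_\gamma)$ and $\varepsilon>0$. Then $F_0$ has an $\varepsilon$-imitation each value of which has all the functions $h_\gamma\circ\phi$, $\phi\in\mathcal B_c$, as profiles.
\item[(iii)] Let $c=0$, $F_0\in\Gamma$ and $\varepsilon>0$. Then $F_0$ has an $\varepsilon$-imitation each value of which has every nonincreasing real function as a profile.
\end{itemize}
\end{theorem}

Parts (i) and (ii) match exactly, including the boundary $I(\phi)=1/c$. Part (i) uses no knowledge of $F$, while (ii) holds even against a procedure designed for a single known $F_0$. Lo's question, in its almost sure form, is answered as a special case.

\begin{corollary}\label{C1}
Assume {\rm(K)}. If $k_n/\log\log n\to\infty$, then for every $df$ $F$ and every $\gamma\in\mathbb R$,
\[
F\in D(G_\gamma)\iff S_n\to\gamma\quad a.s.
\]
Otherwise, no nonempty subclass of $\Gamma$ is characterized by the almost sure convergence of a finite or countable family of statistics to a point of a prescribed set.
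\end{corollary}

\begin{remark}
Laws whose maxima have every law as a subsequential limit go back to Green \cite{green}. By (iii), when $k_n=o(\log\log n)$, every almost sure theorem on the record of a Pareto, normal or uniform sample also holds for some law of this kind.
\end{remark}

\begin{remark}
The set $\mathcal B_c$ gives explicit thresholds. A jump of $\phi$ is a hole in the support of the limit law. For $r>1$, some $\phi\in\mathcal B_c$ has a jump with $\phi(x+)=r\phi(x-)$ if and only if
\[
\int_1^r\frac{\log y}{y-1}\,dy\le\frac1c .
\]
Indeed, we may take $x=1$ by scaling. On $(0,1)$ use $\ell(y)\ge\log(1+z)-zy$ with $z=(r-1)s$, and add the cost $(r-1)\phi(1-)$ of the jump. This bounds $I(\phi)$ below by the displayed integral. Equality holds when $\phi'(s)=1/(1+(r-1)s)$ on $(0,1)$, $\phi'=1$ on $(1,\infty)$, and the jump is the only singular part.
\end{remark}

When $c=\infty$, as for the sequences $[n^\alpha]$ of Mason and Lo, the question moves to the second order. Put
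\begin{equation}\label{NA}
N(u)=\max\{n:k_n\ge nu\},\qquad A(u)=\Big(\frac{2\log\log(1/u)}{uN(u)}\Big)^{1/2}.
\end{equation}
Suppose that $c=\infty$ and that $k_n$ is regularly varying with index $\alpha\in[0,1)$, and let $\beta=1/(1-\alpha)$. By asymptotic inversion \cite[Theorem 1.5.12]{BGT}, $N$ is regularly varying at zero with index $-\beta$. Moreover $A(u)\to0$ and $A(k_n/n)\sim(2\log\log n/k_n)^{1/2}$.

Let $\Gamma^A_\gamma$ be the class of $df$'s for which there are $a(u)>0$ and $b(u)$ with
\[
\frac{q(us)-b(u)}{a(u)}=h_\gamma(s)+o(A(u)),\qquad u\to0,
\]
locally uniformly in $s>0$. We call a continuous function $g$ a \emph{$\gamma$-correction} of $F$ along $x_m\to0$ if, for some $a_m>0$ and $b_m$,
\begin{equation}\label{corr}
\frac{q(x_ms)-b_m}{a_m}=h_\gamma(s)+A(x_m)\{h_\gamma'(s)g(s)+o(1)\}
\end{equation}
locally uniformly in $s>0$. Finally, let $\mathcal E_\beta$ be the set of locally absolutely continuous $g$ on $[0,\infty)$ such that
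\[
g(0)=0,\qquad \int_0^\infty g'(s)^2s^{-\beta}\,ds\le1 .
\]

\begin{theorem}\label{T2}
Assume {\rm(K)} and $c=\infty$, and let $k_n$ be regularly varying with index $\alpha\in[0,1)$.
\begin{itemize}
\item[(i)] There is an event $B\in\mathcal F_\infty$ with $\PP_F(B)=1$ for all $F\in\bigcup_\gamma\Gamma_\gamma^A$, and with the following property. If $F$ is any $df$ with $\PP_F(B)>0$, then there is $\gamma$ such that every sequence $x_m\to0$ has a subsequence along which $F$ has a $\gamma$-correction in $\mathcal E_\beta$.
\item[(ii)] Let $F_0\in\Gamma^A_\gamma$ and $\varepsilon>0$. Then $F_0$ has an $\varepsilon$-imitation each value of which has every $g\in\mathcal E_\beta$ as a $\gamma$-correction.
\end{itemize}
\end{theorem}

\begin{remark}
Centered limit theorems for estimators of $\gamma$ usually assume that the remainder in \eqref{doa} at $u=k_n/n$ is $o(k_n^{-1/2})$. By (ii), no almost sure statement about the $k_n$ largest observations can confirm this assumption. An exact generalized Pareto law is imitated by laws whose remainder is infinitely often of order $(\log\log n/k_n)^{1/2}$.
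\end{remark}

\begin{remark}
Two classical ideas enter the proofs. The unweighted analogues of $\mathcal B_c$ and $\mathcal E_\beta$ on $[0,1]$ are the cluster sets in the functional laws of the iterated logarithm for tail processes of Deheuvels and Mason \cite{DM} and of Mason \cite{mason88}. Lemmas \ref{LC} and \ref{LG} are versions of their upper halves for several sample sizes at once, and this is where the weights come from. Hiding a signal at a random location and truncating the likelihood ratio is a standard method in nonparametric testing \cite{DS,IS}. Here we must also deal with a censoring level that is random and depends on the signal, and hide infinitely many signals without losing absolute continuity.
\end{remark}

\section{Proofs of the theorems}\label{s4}

We take $X_i=q(U_i)$, where the $U_i$ are independent and uniform on $(0,1)$. Their order statistics are $U_{r,n}$ and their empirical $df$ is $\UU_n$, so that $X_{n-r+1,n}=q(U_{r,n})$. With $j'=j+\lceil\sqrt j\rceil$, put
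\begin{equation}\label{gam}
\hat\gamma_j=j^{-1}\log_2\big(X_{2^{j'},2^{j'}}-X_{2^j,2^j}\big),
\end{equation}
and $\hat\gamma_j=0$ if the difference vanishes.

An increasing homeomorphism of $(0,\infty)$ is \emph{elementary} if it is piecewise linear with finitely many pieces and equals the identity outside a compact subset of $(0,\infty)$.

For an increasing homeomorphism $\Phi$ of $[0,1]$, let $Q_\Phi$ be the law of the array $\{\Phi(U_{r,n}):r\le k_n,\ n\ge1\}$, and let $Q=Q_{\id}$. If $q_0(u)=F_0^{-1}(1-u)$ and $q=q_0\circ\Phi$, the laws of the record under $F$ and $F_0$ are the images of $Q_\Phi$ and $Q$ under the same map $q_0$. Imitations can therefore be built on the uniform scale.

\subsection{Proof of Theorem \ref{T1}}

We first define $S_n$ for $c>0$. Put
\[
K_j=\min(k_{2^j},j),\qquad u_j=K_j4^{-j}.
\]
Then $\liminf K_j/\log j\ge c$, $u_j\to0$ and $u_{j+1}\ge u_j/4$. Enumerate all pairs of rationals $0<s_i<t_i$, $i\ge1$, and let $n_{j,i}=\lceil4^j/t_i\rceil$. Whenever $2^j\le n_{j,i}\le8^j$, which for each $i$ holds for all large $j$, set
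\[
V_{j,i}=u_j^{-1}U_{\lceil K_js_i/t_i\rceil,\,n_{j,i}},\qquad W_{j,i}=u_j^{-1}U_{K_j,\,n_{j,i}} .
\]
The order statistics $Y_{j,i}=q(u_jV_{j,i})$ and $Z_{j,i}=q(u_jW_{j,i})$ are $\mathcal F_{8^j}$-measurable.

Let $\mathcal C$ be the set of sequences $(v_i,w_i)_{i\ge1}$, with $0\le v_i\le w_i<\infty$, such that
\begin{equation}\label{Ca}
\frac{s_i}{t_i}\,\ell\Big(\frac{v_i}{s_i}\Big)\le\frac1c,\qquad \ell\Big(\frac{w_i}{t_i}\Big)\le\frac1c\qquad(i\ge1),
\end{equation}
and such that
\begin{equation}\label{Cb}
\sum_{i\in\mathcal I}\frac{t_i-s_i}{t_i}\,\ell\Big(\frac{w_i-v_i}{t_i-s_i}\Big)\le\frac1c
\end{equation}
for every finite set $\mathcal I$ for which the intervals $[v_i,w_i]$, $i\in\mathcal I$, are pairwise disjoint. Disjointness of closed intervals is an open condition, so $\mathcal C$ is compact in the product topology. On $\mathcal C$ we have $0<v_i<w_i$. Define
\[
d_{j,m}(\gamma)=\inf\ \max_{i\le m}\Big\{\Big|\frac{Y_{j,i}-b}a-h_\gamma(v_i)\Big|+\Big|\frac{Z_{j,i}-b}a-h_\gamma(w_i)\Big|\Big\},
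\]
where the infimum is over $a>0$, $b\in\mathbb R$ and $(v,w)\in\mathcal C$. This is an upper semicontinuous, hence Borel, function of $\gamma$ and the data. Let
\[
D_j=\sum_m2^{-m}\min\{1,d_{j,m}(\hat\gamma_j)\},
\]
summed over those $m$ for which $2^j\le n_{j,i}\le8^j$ for all $i\le m$. Our statistic is
\begin{equation}\label{S}
S_n=\hat\gamma_j+(-1)^nD_j,\qquad 8^j\le n<8^{j+1},\quad j\ge1 .
\end{equation}
Thus $S_n\to\gamma$ if and only if $\hat\gamma_j\to\gamma$ and $d_{j,m}(\hat\gamma_j)\to0$ for every $m$. The theorem follows from four statements.

\medskip\noindent\textbf{(S1)} \emph{If $F\in D(G_\gamma)$, then $S_n\to\gamma$ a.s.}

\smallskip\noindent\textbf{Proof of (S1).} By Lemma \ref{Lindex}, $\hat\gamma_j\to\gamma$ a.s. By Lemma \ref{LC}, almost surely every subsequence has a further subsequence along which $(V_{j,i},W_{j,i})_{i\ge1}$ tends to a point of $\mathcal C$. Use this point in the infimum, with $a=a(u_j)$ and $b=q(u_j)$. Then \eqref{doa} gives $d_{j,m}(\hat\gamma_j)\to0$.

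\medskip\noindent\textbf{(S2)} \emph{The converse assertion of part {\rm(i)} holds.}

\smallskip\noindent\textbf{Proof of (S2).} Both $\hat\gamma_j$ and $D_j$ are symmetric in $X_1,\dots,X_{2^j}$. By the Hewitt--Savage law, $S_n$ converges a.s. to a constant $\gamma$.

Given $x_m\to0$, let $j=j(m)$ be the largest index with $u_j\ge x_m$. Then $j\to\infty$ and $1/4<x_m/u_j\le1$. Since $K_j\to\infty$, we have $(V_{j,i},W_{j,i})\to(s_i,t_i)$ in probability. Pass to a subsequence along which this holds a.s. for all $i$, and along which $x_m/u_j\to\lambda$. Fix an outcome for which these convergences hold and $S_n\to\gamma$.

Choose $p_j\to\infty$ with $d_{j,p_j}(\hat\gamma_j)\to0$, take near-minimizers, and use the compactness of $\mathcal C$. Along a further subsequence we get $a_j>0$, $b_j$ and $(v,w)\in\mathcal C$ such that, for every $i$,
\[
\frac{q(u_jV_{j,i})-b_j}{a_j}\to h_\gamma(v_i),\qquad \frac{q(u_jW_{j,i})-b_j}{a_j}\to h_\gamma(w_i).
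\]
For $s_i<s<t_i$, the number $(q(u_js)-b_j)/a_j$ eventually lies between these two sequences. By Helly's theorem we may therefore assume that these monotone functions converge to $h_\gamma\circ\phi$ at continuity points, with $\phi$ positive, finite and nondecreasing. Monotonicity also gives
\begin{equation}\label{sand}
\phi(s_i-)\le v_i\le\phi(s_i+),\qquad \phi(t_i-)\le w_i\le\phi(t_i+).
\end{equation}

Since $v_i<w_i$ for all $i$, the function $\phi$ is strictly increasing. By \eqref{Ca} the ratios $w_i/t_i$ are bounded, so $\phi(0+)=0$. By \eqref{sand}, disjoint intervals $[s_i,t_i]$ give disjoint intervals $[v_i,w_i]$, to which \eqref{Cb} applies. Take continuity points $0<y_0<\dots<y_r$ of $\phi$, and approximate each $(y_{p-1},y_p)$ from inside by rational closed intervals. We obtain
\begin{equation}\label{part}
\sum_{p=1}^r\frac{y_p-y_{p-1}}{y_p}\,\ell\Big(\frac{\phi(y_p)-\phi(y_{p-1})}{y_p-y_{p-1}}\Big)\le\frac1c .
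\end{equation}
By Lemma \ref{LI}(i), $\phi\in\mathcal B_c$.

Along the chosen subsequence of $x_m$, $F$ has the profile $h_\gamma(\phi(\lambda s))$. By \eqref{hid} it also has the profile $h_\gamma\circ\tilde\phi$, where $\tilde\phi(s)=\phi(\lambda s)/\lambda$. A change of variable gives $I(\tilde\phi)=I(\phi)$.

\medskip\noindent\textbf{(S3)} \emph{Let $0\le c<\infty$, and let $\phi$ be elementary with $cI(\phi)<1$. For all $\varepsilon,\delta>0$ there are $p_1,\dots,p_M\in(0,\delta)$ such that the maps $\Psi_i(x)=p_i\phi(x/p_i)$ are homeomorphisms of $[0,1]$ with $\|M^{-1}\sum_iQ_{\Psi_i}-Q\|\le\varepsilon$.}

\smallskip\noindent\textbf{Proof of (S3).} Choose $c'>c$ and $\tau$ with $c'I(\phi)<\tau<1$. Let $n\to\infty$ through values for which $k_n\le\kappa:=c'\log\log n$. With $T=\log n$, put
\begin{equation}\label{loc}
M=\lfloor T/\log T\rfloor,\qquad p_i=e^{-T/4}(\log M)^{-2i},\quad1\le i\le M .
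\end{equation}
Then $p_i=e^{-T/4+o(T)}$ uniformly in $i$, and $\log M\sim\log T$. In particular $\kappa I(\phi)\le\tau\log M$ eventually.

By (K), $k_m/m\le C_0\kappa e^{-T}$ for $m\ge n$. Hence, for $s$ in a fixed compact subset of $(0,\infty)$ and $n$ large, $N(p_is)\le n$. Since $k_m\le\kappa$ for $m\le n$, this gives $N(p_is)\le\kappa/(p_is)$. Lemma \ref{Lhide} now applies with $\beta=1$, $\kappa_i=\kappa$ and $\phi_i=\phi$.

\medskip\noindent\textbf{(S4)} \emph{Parts {\rm(ii)} and {\rm(iii)} hold.}

\smallskip\noindent\textbf{Proof of (S4).} Let $F_0\in D(G_\gamma)$. List as $\phi_1,\phi_2,\dots$ the elementary maps with rational vertices and $cI(\phi)<1$, repeating each infinitely often. At step $r$, apply (S3) to $\phi_r$ with error $\varepsilon2^{-r}$. Let $\Lambda_r\subset(0,1/r)$ be a compact interval which contains every $[p_i/r,rp_i]$ and outside which every $\Psi_i$ is the identity. By taking $\delta$ small we can place $\Lambda_r$ to the left of $\Lambda_{r-1}$.

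Draw $x_r$ uniformly among the points $p_i$ of step $r$, independently for different $r$. Let $\Phi(x)=x_r\phi_r(x/x_r)$ on $\Lambda_r$, and $\Phi(x)=x$ outside these intervals. By Lemma \ref{Lglue}, $q=q_0\circ\Phi$ defines an $\varepsilon$-imitation $F$ of $F_0$.

We have $q(x_rs)=q_0(x_r\phi_r(s))$ for $1/r\le s\le r$. So \eqref{doa} for $F_0$ shows that every value of $F$ has every $h_\gamma\circ\phi_r$ as a profile. The set of profiles is stable under increasing affine maps. By a diagonal argument it is also closed under convergence at continuity points, which is metrizable for monotone functions. Part (ii) now follows from Lemma \ref{LI}(ii).

If $c=0$, then $ah_\gamma\circ\phi$ is a profile for every elementary $\phi$ and every $a>0$. Let $H$ be continuous and strictly decreasing on $[1/L,L]$. For large $a$, the function $h_\gamma^{-1}(H/a)$ is well defined, positive, continuous and strictly increasing there. It is thus a uniform limit on $[1/L,L]$ of elementary maps. As $L\to\infty$, such functions $H$ approximate any nonincreasing real function at its continuity points. This proves (iii). \qed

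\subsection{Proof of Corollary \ref{C1}}

Let $c=\infty$ and $S_n\to\gamma$ a.s. By Theorem \ref{T1}(i), every sequence tending to zero has a subsequence with profile $h_\gamma$. Hence
\[
\frac{q(us)-q(u)}{q(u/2)-q(u)}\to\frac{h_\gamma(s)}{h_\gamma(1/2)},
\]
which is \eqref{doa}. The other implication is (S1).

Let $c<\infty$, and suppose that a family of statistics converges a.s. to a given point under some $F_0\in\Gamma$. It does the same under almost every value of the imitation built in (S4). These values have nonconstant profiles that are not everywhere differentiable, so they lie outside $\Gamma$. \qed

\subsection{Proof of Theorem \ref{T2}}

In this subsection and in Lemma \ref{LG} we put $u_j=2^{-j}$, $A_j=A(u_j)$ and $n_{j,t}=N(tu_j)$, for rational $t>0$ and large $j$. By regular variation,
\begin{equation}\label{size}
n_{j,t}\,u_jA_j^2\sim2t^{-\beta}\log j .
\end{equation}
For $0<s\le t$, define $\xi_{j,t}(s)$ and $Y_{j,t}(s)$ by
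\[
U_{\lceil su_jn_{j,t}\rceil,\,n_{j,t}}=u_j\{s+A_j\xi_{j,t}(s)\},\qquad
Y_{j,t}(s)=q\big(u_j\{s+A_j\xi_{j,t}(s)\}\big).
\]
By the definition of $N$, the rank is at most $k_{n_{j,t}}$. So $Y_{j,t}(s)$ belongs to the record.

Let $\mathcal C'$ be the set of families $(f_t)$, indexed by the positive rationals, with $f_t\in C[0,t]$, $f_t(0)=0$ and
\begin{equation}\label{Cp}
\sum_i\frac{\{f_{t_i}(y_i)-f_{t_i}(x_i)\}^2}{t_i^\beta\,(y_i-x_i)}\le1
\end{equation}
for all finite systems of positive rationals $t_i$ and disjoint intervals $(x_i,y_i]\subset(0,t_i]$. By the Arzel\`a--Ascoli theorem, $\mathcal C'$ is compact in the product of the uniform topologies. Let $\mathcal T_m$ be finite sets increasing to the positive rationals, and put
\[
d'_{j,m}(\gamma)=\inf\ \max_{t\in\mathcal T_m}\ \sup_{t/m\le s\le t}
\Big|\frac1{A_j}\Big(\frac{Y_{j,t}(s)-b}a-h_\gamma(s)\Big)-h'_\gamma(s)f_t(s)\Big|,
\]
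where the infimum is over $a>0$, $b\in\mathbb R$ and $f\in\mathcal C'$. As before, this is Borel in $\gamma$ and the data. Let $B$ be the event that $\hat\gamma_j$ has a finite limit $\hat\gamma$ and that $d'_{j,m}(\hat\gamma)\to0$ for every $m$.

\medskip\noindent\textbf{(S5)} \emph{The event $B$ satisfies part {\rm(i)}.}

\smallskip\noindent\textbf{Proof of (S5).} Let $F\in\Gamma_\gamma^A$. By Lemma \ref{LG}, the functions $\xi_{j,t}$ are a.s. bounded uniformly in $j$, so
\[
\frac{Y_{j,t}(s)-b(u_j)}{a(u_j)}=h_\gamma(s)+A_j\{h_\gamma'(s)\xi_{j,t}(s)+o(1)\}
\]
uniformly on $[t/m,t]$. Lemmas \ref{Lindex} and \ref{LG} give $\PP_F(B)=1$, as in (S1).

Conversely, let $\PP_F(B)>0$. By the Hewitt--Savage law, $\hat\gamma$ is a.s. a constant $\gamma$. First consider a subsequence of $(u_j)$. By Lemma \ref{LG} we may thin it so that, almost surely, $\xi_{j,t}\to0$ uniformly for every $t$. Fix an outcome in $B$ with this property and with $\hat\gamma=\gamma$. As in (S2), along a further subsequence there are $a_j$, $b_j$ and $f\in\mathcal C'$ such that, for every $t$,
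\begin{equation}\label{expY}
\frac{Y_{j,t}(s)-b_j}{a_j}=h_\gamma(s)+A_j\{h_\gamma'(s)f_t(s)+o(1)\}
\end{equation}
locally uniformly on $(0,t]$.

For each $\eta>0$ and each compact subset of $(0,t)$, the monotonicity of $q$ gives, for large $j$,
\[
Y_{j,t}(s+\eta A_j)\le q(u_js)\le Y_{j,t}(s-\eta A_j).
\]
So \eqref{expY} holds locally uniformly on $(0,t)$ with $q(u_js)$ in place of $Y_{j,t}(s)$. The left side then no longer depends on $t$. Hence all the $f_t$ are restrictions of one continuous function $g$, which is a $\gamma$-correction with $g(0)=0$.

By \eqref{Cp} with all the $t_i$ equal and the Cauchy--Schwarz inequality, $g$ is absolutely continuous on bounded intervals. Now apply \eqref{Cp} with $t_i=y_i$ to rational partitions of a bounded interval whose mesh tends to zero. Fatou's lemma gives $g\in\mathcal E_\beta$.

For a general sequence, write $x_m=\lambda_mu_j$ with $1\le\lambda_m<2$, and pass to a subsequence with $\lambda_m\to\lambda$. Then $A(x_m)\sim\lambda^{(\beta-1)/2}A_j$. By \eqref{hid}, the correction $g$ along $u_j$ yields the correction $\lambda^{-(\beta+1)/2}g(\lambda s)$ along $x_m$. This transformation preserves $\mathcal E_\beta$.

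\medskip\noindent\textbf{(S6)} \emph{Part {\rm(ii)} holds.}

\smallskip\noindent\textbf{Proof of (S6).} Write $|g|^2=\int_0^\infty g'(s)^2s^{-\beta}ds$. Let $g$ be continuous and piecewise linear, with compact support in $(0,\infty)$ and $|g|<1$. Choose $\eta>0$ and $\tau$ with $(1+\eta)|g|^2<\tau<1$. Let $T\to\infty$, take $M$ and $p_i$ from \eqref{loc}, and put
\[
\phi_i=\id+A(p_i)g,\qquad \kappa_i=(1+\eta)p_iN(p_i).
\]
For large $T$ the maps $\phi_i$ are elementary, and $\min_i\kappa_i\to\infty$. Regular variation gives $N(p_is)\le\kappa_ip_i^{-1}s^{-\beta}$ on any fixed compact subset of $(0,\infty)$. Since $\ell(1+x)\sim x^2/2$ at zero, we have, uniformly in $i$,
\[
\kappa_i\int_0^\infty\ell(\phi_i'(s))s^{-\beta}ds=\{(1+\eta)|g|^2+o(1)\}\log M .
\]
So Lemma \ref{Lhide} applies.

Repeat the construction of (S4), using each such $g$ with rational vertices infinitely often. We get an $\varepsilon$-imitation with
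\[
q(x_rs)=q_0\big(x_r\{s+A(x_r)g_r(s)\}\big),\qquad 1/r\le s\le r .
\]
Since $F_0\in\Gamma_\gamma^A$, every $g_r$ is a $\gamma$-correction of every value of the imitation.

The set of $\gamma$-corrections is closed under locally uniform limits, by a diagonal argument. It remains to see that the $g_r$ are dense in $\mathcal E_\beta$. The Cauchy--Schwarz inequality gives $g(s)^2\le|g|^2s^{\beta+1}$, so it is enough to approximate in the norm $|\cdot|$. Multiply $g$ by a constant slightly below one, and approximate its derivative by a rational step function with compact support in $(0,\infty)$. The primitive of this step function is eventually constant. Bringing it linearly back to zero on $[L,2L]$ adds only $O(L^{-1-\beta})$ to the squared norm. \qed

\section{Concluding comments}\label{s5}

\subsection{Estimation and characterization}
Under (K), the two problems distinguished in \cite{lo} need different amounts of data. Almost sure estimation of $\gamma$ is possible with $k_n=1$. Almost sure characterization needs $k_n/\log\log n\to\infty$, and below this threshold adding statistics to the family does not help.

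\subsection{Scope}
The statistic \eqref{S} is built to attain the exact asymptotic bound, and no claim is made about its behavior in finite samples. The impossibility results concern almost sure statements and not convergence in probability. We have not examined the two particular couples of statistics which Lo conjectures to be ECSFEXT's.

\section{Technical lemmas}\label{s6}

We use two standard maximal inequalities.

\medskip\noindent\textbf{Fact 1.} For $0<x<1$ and $y,m_0>0$,
\[
\PP\Big(\sup_{m\ge m_0}|\UU_m(x)-x|\ge y\Big)\le\frac{x}{m_0y^2}.
\]
This is Doob's inequality for the reverse martingale $\UU_m(x)$.

\medskip\noindent\textbf{Fact 2.} If $[x,x+p]\subset[0,1]$ and $0<z\le p\le1/2$, then
\[
\PP\Big(\sup_{0\le y\le p}|\UU_n(x+y)-\UU_n(x)-y|>z\Big)\le2\exp\{-nz^2/(10p)\}.
\]
We may take $x=0$. Then apply Doob's inequality to exponentials of the martingale $(\UU_n(y)-y)/(1-y)$, with Bernstein's bound for the binomial law at $y=p$.

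\medskip
Our first lemma is in the spirit of the estimators based on records in \cite{berred}.

\begin{lemma}\label{Lindex}
If $F\in D(G_\gamma)$, then $\hat\gamma_j\to\gamma$ a.s.
\end{lemma}

\begin{proof}
By \eqref{doa}, the numbers $e_i=q(2^{-i-1})-q(2^{-i})$ are eventually positive and $e_{i+1}/e_i\to2^\gamma$. So $\log_2e_i=\gamma i+o(i)$. By the Borel--Cantelli lemma, $j^{-2}\le2^jU_{1,2^j}\le j$ eventually, a.s. Since $\log j=o(j'-j)$, the difference in \eqref{gam} is eventually at least one $e_i$ and at most a sum of $O(\sqrt j)$ of them, all with $i\sim j$.
\end{proof}

\begin{lemma}\label{LI}
\begin{itemize}
\item[(i)] Let $0<c\le\infty$, and let $\phi$ be strictly increasing with $\phi(0+)=0$. If \eqref{part} holds for all finite sequences of continuity points, then $\phi\in\mathcal B_c$.
\item[(ii)] Let $0<c<\infty$. Every $\phi\in\mathcal B_c$ is the limit, at its continuity points, of elementary maps with rational vertices and $I<1/c$.
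\end{itemize}
\end{lemma}

\begin{proof}
(i) Keep the two end points fixed and let the mesh tend to zero. The sum in \eqref{part} equals
\[
\sum_p\frac{\Delta\phi_p}{y_p}-\sum_p\frac{\Delta y_p}{y_p}-\sum_p\frac{\Delta y_p}{y_p}\log\frac{\Delta\phi_p}{\Delta y_p}.
\]
The first two sums tend to $\int d\phi(s)/s$ and $\int ds/s$. The difference quotients, viewed as step functions, are bounded in $L^1$ and tend to $\phi'$ almost everywhere. So the positive parts of their logarithms are uniformly integrable, and Fatou's lemma applies to the negative parts. The contribution of the fixed interval to $I(\phi)$ is therefore at most $1/c$. Let the interval increase to $(0,\infty)$.

(ii) Take $\phi$ right-continuous. Replacing $\phi$ by $(1-\eta)\phi+\eta\,\id$, we may assume $I(\phi)<1/c$, because $I$ is convex. Let $I_{x,y}$ be the contribution of $(x,y]$ to $I(\phi)$. Jensen's inequality and the bound $\ell(a+b)\le\ell(a)+b$ for $b\ge0$ give
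\begin{equation}\label{jensen}
\frac{y-x}y\,\ell\Big(\frac{\phi(y)-\phi(x)}{y-x}\Big)\le I_{x,y}.
\end{equation}
Thus $\phi$ is strictly increasing, and $\phi(2x)-\phi(x)\sim x$ at zero and at infinity. Summing over dyadic intervals and using $\phi(0+)=0$, we get $\phi(x)\sim x$ at both ends.

Interpolate $\phi$ linearly at the points $\rho^i$, $|i|\le p$, where $\rho>1$. By \eqref{jensen} these pieces contribute at most $\rho I(\phi)$. Join them linearly to the identity on $[\rho^{-p}/2,\rho^{-p}]$ and $[\rho^p,2\rho^p]$. The two new slopes tend to one as $p\to\infty$, so their contribution tends to zero. Take $\rho$ close to one, then $p$ large, and move the vertices slightly to make them rational.
\end{proof}

\begin{lemma}\label{Lexp}
For each $j$, take a nonrandom finite system of disjoint intervals $J_i\subset[0,1]$, positive integers $n_i$ and reals $\theta_i$. Let $\nu_i=\#\{m\le n_i:U_m\in J_i\}$. Then
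\[
\limsup_{j\to\infty}\frac1{\log j}\sum_i\{\theta_i\nu_i-n_i|J_i|(e^{\theta_i}-1)\}\le1\quad a.s.
\]
\end{lemma}

\begin{proof}
Each $U_m$ falls in at most one interval. Hence
\[
\EE\, e^{\sum_i\theta_i\nu_i}=\prod_m\Big(1+\sum_{i:\,n_i\ge m}|J_i|(e^{\theta_i}-1)\Big)\le\exp\sum_in_i|J_i|(e^{\theta_i}-1).
\]
So the sum in the statement exceeds $(1+\eta)\log j$ with probability at most $j^{-1-\eta}$. Apply the Borel--Cantelli lemma.
\end{proof}

\begin{lemma}\label{LC}
In the setting of Theorem \ref{T1}{\rm(i)}, almost surely every limit point of $(V_{j,i},W_{j,i})_{i\ge1}$ in $([0,\infty]^2)^{\mathbb N}$ belongs to $\mathcal C$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{Lexp} to the intervals $u_jJ_i$ and the sample sizes $n_{j,i}$, for fixed disjoint bounded rational intervals $J_i\subset[0,\infty)$ and fixed rational $\theta_i$. We have $n_{j,i}u_j/K_j\to1/t_i$ and $\limsup\log j/K_j\le1/c$. So almost surely, for all these countably many systems,
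\begin{equation}\label{dual}
\limsup_j\sum_i\Big\{\theta_i\frac{\nu_i}{K_j}-\frac{|J_i|}{t_i}(e^{\theta_i}-1)\Big\}\le\frac1c .
\end{equation}
Fix such an outcome and a subsequence converging to $(v,w)$. If $w_i=\infty$, the single interval $J_i=(0,x)$ eventually has $\nu_i\le K_j$. With $\theta_i=-1$ and $x$ large, this contradicts \eqref{dual}. So all coordinates are finite.

Let the intervals $[v_i,w_i]$, $i\in\mathcal I$, be disjoint. If $\theta_i\ge0$, take for $J_i$ a slightly larger neighborhood of $[v_i,w_i]$ in $[0,\infty)$. Then $\liminf\nu_i/K_j\ge1-s_i/t_i$ along the subsequence. If $\theta_i<0$, take a slightly smaller closed interval inside $(v_i,w_i)$, or the empty set when $v_i=w_i$. Then $\limsup\nu_i/K_j\le1-s_i/t_i$. Letting $|J_i|\to w_i-v_i$ in \eqref{dual} gives
\[
\sum_{i\in\mathcal I}t_i^{-1}\{\theta_i(t_i-s_i)-(w_i-v_i)(e^{\theta_i}-1)\}\le1/c .
\]
Since $\sup_\theta\{\theta-x(e^\theta-1)\}=\ell(x)$, this yields \eqref{Cb}. The same argument for the single intervals $[0,v_i]$ and $[0,w_i]$ yields \eqref{Ca}.
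\end{proof}

\begin{lemma}\label{LG}
In the setting of Theorem \ref{T2}, $\sup_{0<s\le t}|\xi_{j,t}(s)|\to0$ in probability for each $t$. Moreover, almost surely every subsequence has a further subsequence along which, for some $f\in\mathcal C'$, $\xi_{j,t}\to f_t$ uniformly on $(0,t]$ for every $t$.
\end{lemma}

\begin{proof}
Put $\zeta_{j,t}(s)=\{su_j-\UU_{n_{j,t}}(su_j)\}/(u_jA_j)$. Fix $\eta>0$. By Fact 2 and \eqref{size}, the probability that $\zeta_{j,t}$ moves by more than $\eta$ from its initial value on a given interval of length $\delta$ is at most
\[
2\exp\{-(1+o(1))\,\eta^2t^{-\beta}(\log j)/(5\delta)\}.
\]
This tends to zero for every $\delta$, and it is summable in $j$ when $\delta$ is small. Since $\zeta_{j,t}(0)=0$, it follows that $\zeta_{j,t}\to0$ in probability, uniformly on $[0,2t]$. It also follows that the functions $\zeta_{j,t}$ are a.s. bounded and asymptotically equicontinuous on $[0,2t]$.

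Boundedness at $2t$ shows that eventually $s+A_j\xi_{j,t}(s)\le2t$ for all $s\le t$. From $\UU_n(U_{r,n})=r/n$ we get
\[
\xi_{j,t}(s)=\zeta_{j,t}\big(s+A_j\xi_{j,t}(s)\big)+O\big(1/(n_{j,t}u_jA_j)\big),
\]
and the last term tends to zero by \eqref{size}. Therefore $\xi_{j,t}-\zeta_{j,t}\to0$ uniformly on $(0,t]$, a.s.

It remains to check \eqref{Cp} for the joint limit points $f$ of $(\zeta_{j,t})_t$. Apply Lemma \ref{Lexp} with $J_i=u_j(x_i,y_i]$, $n_i=n_{j,t_i}$ and $\theta_i=-A_jz_i$, for all rational choices of $x_i,y_i,t_i,z_i$. The $i$th summand is
\[
n_iu_jA_j^2\big[z_i\{\zeta_{j,t_i}(y_i)-\zeta_{j,t_i}(x_i)\}-(y_i-x_i)z_i^2/2+o(1)\big].
\]
By \eqref{size}, almost surely every limit point satisfies
\[
\sum_it_i^{-\beta}\big[2z_i\{f_{t_i}(y_i)-f_{t_i}(x_i)\}-(y_i-x_i)z_i^2\big]\le1 .
\]
Maximize over the $z_i$, and extend to real end points by continuity.
\end{proof}

The next lemma hides one distortion with the exact constant.

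\begin{lemma}\label{Lhide}
Fix $\beta\ge1$, $L\ge2$ and $0<\tau<1$. Let $R=\log M$ and $p_i=p_0R^{-2i}$ for $1\le i\le M$, where $0<p_0\le1$. Let $\phi_i$ be elementary maps, equal to the identity outside $[1/L,L]$ and with slopes in $[1/L,L]$. Suppose that numbers $\kappa_i$ satisfy
\begin{gather}
N(p_is)\le\kappa_ip_i^{-1}s^{-\beta},\qquad 1/(2L)\le s\le L,\label{H1}\\
\kappa_i\int_0^\infty\ell(\phi_i'(s))s^{-\beta}\,ds\le\tau\log M.\label{H2}
\end{gather}
Put $\Psi_i(x)=p_i\phi_i(x/p_i)$. Then $\|M^{-1}\sum_iQ_{\Psi_i}-Q\|\to0$ as $M\to\infty$ and $\min_i\kappa_i\to\infty$.
\end{lemma}

\begin{proof}
Choose $1<\lambda<\sqrt2$ and $\tau'$ with $\lambda^{2\beta}\tau<\tau'<1$, and take $M$ so large that $R\ge4L$. In the first two steps we drop the index $i$. The implied constants depend only on $\beta$, $L$ and $\lambda$.

\smallskip\noindent\emph{Step 1: removing the part of the distortion that is not recorded.} Put $\sigma_n=\lambda^2(\kappa/(np))^{1/\beta}$. Let $\chi_n$ be the increasing homeomorphism which equals $\phi$ on $[0,\min(\sigma_n,L)]$, equals the identity on $[R,\infty)$, and is affine in between. Then $\chi_n=\phi$ when $\sigma_n\ge L$, and $\chi_n=\id$ when $\sigma_n\le1/L$. Put $U_n'=p\chi_n(U_n/p)$.

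Let $y_m=\max(\sigma_m,1/L)$ and consider the event
\[
\Omega=\{U_{k_m,m}\le py_m\ \text{ for every $m$ with }\sigma_m<L\}.
\]
On $\Omega$, for every $m$, the $k_m$ smallest of $U'_1,\dots,U'_m$ coincide with the $k_m$ smallest of $\Psi(U_1),\dots,\Psi(U_m)$. This is immediate if $\sigma_m\ge L$. Otherwise it holds because, for $n\le m$, the increasing maps $\chi_n$ and $\phi$ agree on $[0,y_m]$.

Suppose that $\Omega$ fails at the index $m$. Let $s$ be the integer power of $\lambda$ in $(y_m/\lambda^2,y_m/\lambda]$. Then $1/(2L)<s<L$. Also $s>\sigma_m/\lambda^2$, which means $m>\kappa p^{-1}s^{-\beta}$. By \eqref{H1}, $m>N(ps)$, so $k_m<mps$. Since $U_{k_m,m}>\lambda ps$, we get $\UU_m(\lambda ps)<ps$. There are boundedly many possible values of $s$, and Fact 1 gives
\begin{equation}\label{couple}
\PP(\Omega^c)\le\sum_s\frac{\lambda ps}{\kappa p^{-1}s^{-\beta}(\lambda-1)^2p^2s^2}=O(1/\kappa).
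\end{equation}

\smallskip\noindent\emph{Step 2: the likelihood ratio.} Let $P$ and $P'$ be the laws of the whole sequences $(U_n)$ and $(U_n')$. Only finitely many coordinates are changed, so $\mathcal Z=dP'/dP$ exists, and
\[
\log\mathcal Z(U')=-\sum_n\log\chi_n'(U_n/p).
\]
Since $\int_0^R(\chi_n'-1)\,ds=0$ and $Rp\le1$, this sum of independent terms has mean $p\sum_n\int_0^R\ell(\chi_n')\,ds$.

At most $\lambda^{2\beta}\kappa p^{-1}s^{-\beta}$ indices $n$ have $\sigma_n\ge s$. By \eqref{H2}, the intervals $[0,\min(\sigma_n,L)]$ therefore contribute at most $\lambda^{2\beta}\tau\log M$ to the mean. The connecting affine piece differs from the identity for $O(\kappa/p)$ indices. On each such piece the integral of $\ell(\chi_n')$ is $O(\sup|\phi-\id|^2/R)$. Moreover,
\[
\sup|\phi-\id|^2\le L\int(\phi'-1)^2ds=O\Big(\int\ell(\phi')s^{-\beta}ds\Big).
\]
So the connecting pieces contribute $O((\log M)/R)=O(1)$ in total.

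All slopes of the $\chi_n$ lie in $[1/L,L]$, where $\log^2x=O(\ell(x))$. The variance of the sum is thus $O(\log M)$. Chebyshev's inequality gives
\begin{equation}\label{trunc}
P'(\mathcal Z>M^{\tau'})=O(1/\log M).
\end{equation}

\smallskip\noindent\emph{Step 3: averaging over the location.} The windows $(p_i/L,Rp_i)$ are disjoint. Each $\mathcal Z_i$ is a product over $n$ of densities which equal one outside the $i$th window and have average one on it. Let $\mathcal G$ be the $\sigma$-field that records, for every $n$, which window, if any, contains $U_n$. Under $P$ and given $\mathcal G$, the $\mathcal Z_i$ are independent with mean one.

Put $\mathcal Z_i^*=\mathcal Z_i\mathbf 1\{\mathcal Z_i\le M^{\tau'}\}$, so that $\EE_P(\mathcal Z_i^*)^2\le M^{\tau'}$. Conditional independence and \eqref{trunc} give
\begin{align*}
\EE_P\Big|\frac1M\sum_i\mathcal Z_i-1\Big|
&\le\EE_P\Big|\frac1M\sum_i\{\mathcal Z_i^*-\EE_P(\mathcal Z_i^*\mid\mathcal G)\}\Big|+2\max_iP_i'(\mathcal Z_i>M^{\tau'})\\
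&\le M^{(\tau'-1)/2}+O(1/\log M).
\end{align*}
Hence $\|M^{-1}\sum_iP_i'-P\|\to0$. Passing from sequences to their arrays of lower order statistics does not increase this distance. By \eqref{couple}, the image of $P_i'$ is within $O(1/\kappa_i)$ of $Q_{\Psi_i}$, which completes the proof.
\end{proof}

The last lemma puts infinitely many distortions together.

\begin{lemma}\label{Lglue}
Let $\Lambda_1,\Lambda_2,\dots$ be disjoint compact subintervals of $(0,1)$ which decrease to zero. Let $\Psi^{(r)}$ be independent random increasing piecewise linear homeomorphisms of $[0,1]$. Suppose that $\Psi^{(r)}$ takes finitely many values, is the identity outside $\Lambda_r$, and satisfies $\|\EE Q_{\Psi^{(r)}}-Q\|\le\varepsilon2^{-r}$. Let $\Phi$ equal $\Psi^{(r)}$ on $\Lambda_r$ for every $r$, and the identity elsewhere. If $k_n/n\to0$, then $\EE Q_\Phi\ll Q$ and $\|\EE Q_\Phi-Q\|\le\varepsilon$.
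\end{lemma}

\begin{proof}
Put $\Phi_0=\id$ and $\Phi_r=\Phi_{r-1}\circ\Psi^{(r)}$. Given $\Phi_{r-1}$, the conditional mean of $Q_{\Phi_r}$ and the measure $Q_{\Phi_{r-1}}$ are the images of $\EE Q_{\Psi^{(r)}}$ and $Q$ under $\Phi_{r-1}$. Therefore $\|\EE Q_{\Phi_r}-\EE Q_{\Phi_{r-1}}\|\le\varepsilon2^{-r}$.

On events determined by the first $n$ rows of the array, $Q_\Phi$ and $Q_{\Phi_r}$ differ by at most $n\max\Lambda_{r+1}$, which tends to zero as $r\to\infty$. Such events form a generating algebra. It follows that
\begin{equation}\label{tail}
\|\EE Q_\Phi-\EE Q_{\Phi_r}\|\le\varepsilon2^{-r},\qquad r\ge0 .
\end{equation}
The case $r=0$ is the stated bound.

A limit in total variation of measures absolutely continuous with respect to $Q$ is itself absolutely continuous. By \eqref{tail}, it thus suffices to prove $Q_\Psi\ll Q$ for each value $\Psi$ of each $\Phi_r$. Such a map is piecewise linear and is the identity on some $[0,\delta]$. The sequence
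\[
\Psi(U_1),\dots,\Psi(U_m),U_{m+1},U_{m+2},\dots
\]
has a law absolutely continuous with respect to that of $(U_n)$. Its array coincides with the array of $(\Psi(U_n))$ whenever $U_{k_n,n}\le\delta$ for all $n>m$. Since $k_n/n\to0$, the strong law of large numbers shows that this event has probability tending to one as $m\to\infty$. So $Q_\Psi$ is a limit in total variation of measures absolutely continuous with respect to $Q$.
\end{proof}

\end{document}
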